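# A Sharp Threshold for Horizon-Independent Control of Biogas Production

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction of the optimal biogas production of a chemostat can be guaranteed without knowing the final time. The worst case is taken over the growth functions considered by Haddon, Ramírez and Rapaport, which satisfy crowding conditions, have a unimodal production rate, and are compatible with the maximal dilution rate. For initial concentrations $0<s_0<s_{in}$ and $x_0>0$, put $z_0=x_0/(s_{in}-s_0)$ and $\Gamma=(1-z_0)\ln(1+s_0/x_0)$. If $\Gamma>1$, no positive fraction can be guaranteed, so the bound $z_0$ stated for most rapid approach feedbacks is false in that generality. If $0\le\Gamma\le1$, the best fraction is exactly $z_0$. If $z_0>1$, it is at most $z_0^{-1/2}$, and a new feedback attains this asymptotically as $z_0\to\infty$, improving on $1/z_0$. For Monod, Haldane and Contois growth, we prove the original bound on both sides of the threshold.

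## 1 Introduction

An anaerobic digester converts organic matter into biogas, and its operator acts mainly through the dilution rate. The rate that maximizes production generally depends on the duration of operation, which is seldom known in advance. One would therefore like a single control that performs well whenever the process is stopped.

For the one-step model, the problem with a known horizon goes back to Stamatelatou et al. [1]. Ghouali, Sari and Harmand [2] solved it on the invariant line $x+s=s_{in}$, where a most rapid approach feedback is optimal for all horizons at once. Away from this line, Haddon and Hermosilla [3] constructed bang-singular extremals and an algorithm that selects the optimal one for a given horizon.

Horizon-independent controls were studied by Haddon, Ramírez and Rapaport [4], following [5]. They frame the reward by auxiliary rewards, for a large class of possibly density-dependent growth functions. Propositions 6–8 of [4] together assert that most rapid approach feedbacks always obtain the fraction $\min(z_0,1/z_0)$ of the optimum, where $z_0=x_0/(s_{in}-s_0)$. Whether other controls could guarantee more is not addressed there, and we know of no earlier answer.

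This article studies the best fraction $\rho$ that can be guaranteed over that class. The answer depends on the number
$$\Gamma=(1-z_0)\ln\Big(1+\frac{s_0}{x_0}\Big).$$
For initial conditions with $0<s_0<s_{in}$ and $x_0>0$, we find three regimes:

- If $\Gamma>1$, then $\rho=0$. The bound of [4] fails, and no other control can restore a positive bound.
- If $0\le\Gamma\le1$, then $\rho=z_0$. The bound of [4] holds, and no control can improve it.
- If $\Gamma<0$, that is $z_0>1$, then $\rho\le z_0^{-1/2}$, and $\rho\sim z_0^{-1/2}$ as $z_0\to\infty$. The feedbacks of [4] guarantee exactly $1/z_0$.

The first regime contains the start-up of a reactor filled with fresh feed and lightly inoculated. It occurs for every $z_0<1$ once $s_0$ is close enough to $s_{in}$.

The threshold arises because diluting the reactor can be the fastest way to lower its substrate concentration. Our proofs thus involve minimal time questions, which were studied for Monod and Haldane growth in [6, 7]. Our counterexample has a growth function that is not single-peaked, as in the fed-batch models of [8]. The variable $z$ and the framing argument come from [4, 5]. The criterion is the competitive ratio of online optimization; see [9] for its use with an uncertain horizon.

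Section 2 gives the model, the main theorem and comparison lemmas. Sections 3 and 4 treat a deficit and an excess of biomass. Section 5 deals with the classical growth functions.

## 2 Preliminaries

With the yield normalized to 1, the substrate and biomass concentrations obey
$$\dot s=u(s_{in}-s)-\mu(s,x)x,\qquad \dot x=\mu(s,x)x-ux .$$
A control is a measurable function $u:[0,\infty)\to[0,u_{\max}]$. We fix $s_{in}$, $u_{\max}>0$ and an initial condition $\xi=(s_0,x_0)$ with $0<s_0<s_{in}$ and $x_0>0$. Set
$$y=s_{in}-s,\qquad z=\frac xy,\qquad m=y-x,\qquad p(y,z)=\mu(s_{in}-y,yz)\,yz .$$
Then $p$ is the biogas flow rate, and
$$\dot y=p-uy,\qquad \dot z=(1-z)\frac py,\qquad \dot m=-um. \tag{1}$$
We call $y$ the *level*. Let $I$ be the closed interval with endpoints $z_0$ and $1$, and let $\kappa=\min(z_0,1/z_0)$.

**Assumption 1.** The function $\mu$ is locally Lipschitz on $[0,\infty)\times(0,\infty)$, vanishes for $s=0$ and is positive for $s>0$. As functions of $x$, $\mu(s,x)$ is nonincreasing and $\mu(s,x)x$ is nondecreasing.

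**Assumption 2.** We have $p(y,z)<u_{\max}y$ on $(0,s_{in}]\times I$.

**Assumption 3.** For each $z\in I$, the function $p(\cdot,z)$ increases strictly up to a level $\bar y(z)\in(0,s_{in})$ and then decreases strictly.

These are the hypotheses of [4], where the third is stated as uniqueness of the maximum and used in the form above. We relax the first two at $x=0$ to accommodate the Contois function. All our examples satisfy the original versions.

Quantities along the trajectory of a control $u$ carry the subscript $u$; in particular $p_u(t)=p(y_u(t),z_u(t))$. Let
$$J_u(T)=\int_0^Tp_u(t)\,dt,\qquad V(T)=\sup_uJ_u(T).$$

**Definition 1.** The *best guaranteed fraction* at $\xi$ is
$$\rho(\xi)=\inf_\mu\ \sup_u\ \inf_{T>0}\frac{J_u(T)}{V(T)},$$
where $\mu$ ranges over the functions satisfying Assumptions 1–3.

The control may depend on $\mu$ and $\xi$. Any deterministic feedback that does not use $T$ generates such a control, even if it uses time or memory.

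**Theorem 1.** *Let $0<s_0<s_{in}$ and $x_0>0$.*

*(a) If $\Gamma>1$, then $\rho(\xi)=0$.*

*(b) If $0\le\Gamma\le1$, then $\rho(\xi)=z_0$.*

*(c) If $z_0>1$, then $1/z_0\le\rho(\xi)\le z_0^{-1/2}$. As $z_0\to\infty$,*
$$\rho(\xi)\ge\big(1-O(1/\ln z_0)\big)\,z_0^{-1/2},$$
*with an absolute implied constant.*

Part (a) follows from Proposition 3, part (b) from Propositions 1 and 2, and part (c) from Propositions 1, 4 and 5.

### 2.1 Comparison of Trajectories

Every trajectory satisfies $0<y<s_{in}$, $z\in I$ and $p>0$. By (1), $|m|$ is nonincreasing, and $z$ moves strictly towards 1 unless $z_0=1$.

The subscript $\mathrm b$ denotes the *batch* control $u=0$, for which the level increases to $s_{in}$. The subscript $\mathrm w$ denotes the *washing* control $u=u_{\max}$, for which it decreases to 0. The most rapid approach feedback to a level $c$ is
$$\psi_c(y,z)=\begin{cases}0&\text{if }y<c,\\ p(c,z)/c&\text{if }y=c,\\ u_{\max}&\text{if }y>c.\end{cases}$$
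The feedbacks for which [4] states a guarantee are the $\psi_{\bar y(z_1)}$ with $z_1\in I$.

By Assumption 1, $p$ is nondecreasing in $z$ and $p/z$ is nonincreasing in $z$. Hence
$$p(y,z)\le\max(1,z/z')\,p(y,z'). \tag{2}$$
This yields a pointwise form of the framing in [4].

**Lemma 1.** *If $p(y',\zeta)\le p(y,\zeta)$ for some $\zeta\in I$, then $\kappa\,p(y',z')\le p(y,z)$ for all $z,z'\in I$.*

*Proof.* Applying (2) twice gives $p(y',z')\le\max(1,z'/\zeta)\max(1,\zeta/z)\,p(y,z)$. The coefficient is one of $1$, $z'/\zeta$, $\zeta/z$ and $z'/z$, each of which is at most $1/\kappa$. ∎

Two trajectories have different values of $z$, so the scalar comparison theorem does not apply directly to their levels. This is the gap in the proof of [4, Proposition 8]. It can be closed in the following cases.

**Lemma 2.** *For every control $u$ and all $t\geq0$, we have $y_u(t)\ge y_{\mathrm w}(t)$. If $z_0\ge1$, we also have $y_u(t)\le y_{\mathrm b}(t)$.*

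*Proof.* For $z_0\ge1$,
$$\dot y_u=p\big(y_u,1+|m_u|/y_u\big)-uy_u,\qquad |m_{\mathrm w}|\le|m_u|\le|m_{\mathrm b}|.$$
Thus $y_u$ is a supersolution of the scalar equation for $y_{\mathrm w}$ and a subsolution of that for $y_{\mathrm b}$.

For $z_0<1$, take $z$ as the independent variable:
$$\frac{dy}{dz}=\frac{y}{1-z}\Big(1-\frac{uy}{p(y,z)}\Big).$$
Scalar comparison gives $y_u\ge y_{\mathrm w}$ at equal values of $z$. Write $z_{\mathrm w}=\chi(y_{\mathrm w})$, and extend $\chi$ by $z_0$ above $y_0$. This function is nonincreasing and locally Lipschitz. We have $z_u\ge\chi(y_u)$, since otherwise washing would pass through the value $z_u$ at a level higher than $y_u$. Therefore
$$\dot y_u\ge p(y_u,\chi(y_u))-u_{\max}y_u,$$
with equality for washing. Scalar comparison in time concludes the proof. ∎

It remains to compare with the batch control when $z_0<1$. In that case $m>0$, and we use the increasing variable
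$$r=\frac1{1-z}=\frac ym,\qquad \dot r=\frac pm .$$
For $0\le\alpha<1$ and $r',r''>1$, define
$$H_\alpha(r',r'')=\int_{r'}^{r''}\frac{r^{-\alpha}}{r-1}\,dr-\frac{(r')^{1-\alpha}}{1-\alpha}.$$
This function decreases in $r'$ and increases in $r''$. The threshold enters through the identity
$$H_0(r_0,s_{in}/m_0)=\ln\frac{s_0+x_0}{x_0}-r_0=r_0(\Gamma-1). \tag{3}$$

**Lemma 3.** *Let $z_0<1$ and $0\le\alpha<1$. Along every trajectory, for $t'\le\tau$,*
$$\int_{t'}^{\tau}\frac{p}{z\,y^\alpha}\,dt\ \ge\ \frac{y(\tau)^{1-\alpha}}{1-\alpha}+m(\tau)^{1-\alpha}H_\alpha\big(r(t'),r(\tau)\big).$$
*Equality holds for the batch control.*

*Proof.* Since $p\,dt=m\,dr$, $y=mr$ and $1/z=1+1/(r-1)$, the left side equals
$$\int_{r(t')}^{r(\tau)}m^{1-\alpha}\,r^{-\alpha}\Big(1+\frac1{r-1}\Big)dr .$$
Bound $m$ below by $m(\tau)$ and integrate. For the batch control, $m$ is constant. ∎

### 2.2 Growth Functions for the Examples

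A *profile* is a Lipschitz function $f$ on $[0,s_{in}]$ that vanishes at both ends, is linear near 0, and is strictly increasing and then strictly decreasing. Set $\mu(s)=f(s_{in}-s)/(s_{in}-s)$, extended continuously by a constant for $s\ge s_{in}$. This growth function is globally Lipschitz, satisfies Assumptions 1 and 3, and gives
$$p(y,z)=zf(y).$$

Multiplying $\mu$ and $u_{\max}$ by the same constant only changes the unit of time. In an example we may therefore choose $f$ first, take $u_{\max}$ as large as we like, and then rescale to the prescribed $u_{\max}$. A large $u_{\max}$ ensures Assumption 2 and makes the washing time to any given positive level below $y_0$ arbitrarily short.

## 3 Biomass Deficit and the Threshold

### 3.1 The Best Guarantee Below the Threshold

The function $\bar y$ is continuous, by uniqueness of the maximizer. Its range on $I$ is therefore an interval $[y_-,y_+]$.

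**Lemma 4.** *Let $z_0<1$ and $\Gamma\le1$. If $y_{\mathrm b}(t)\le y_-$, then $y_u(t)\le y_{\mathrm b}(t)$ for every control $u$.*

*Proof.* Give each trajectory the clock $\nu_u(t)=\int_0^tp_u/z_u$. Let $Y_u(\nu)$ and $Z_u(\nu)$ be its values of $y$ and $z$ when the clock reads $\nu$. We compare $u$ with the batch control at readings $\nu\le N:=\nu_{\mathrm b}(t)$ attained by both.

Let $c\in[y_0,s_{in})$. By (3), $H_0(r_0,c/m_0)\le0$. If $Y_u(\nu)=c$, then Lemma 3 with $\alpha=0$ and the inequality $m\le m_0$ give
$$\nu\ \ge\ c+mH_0(r_0,c/m)\ \ge\ c+mH_0(r_0,c/m_0)\ \ge\ c+m_0H_0(r_0,c/m_0).$$
The last expression is the reading at which the batch control reaches $c$. Hence $Y_u\le Y_{\mathrm b}$. Next, (1) gives
$$\frac{d}{d\nu}\ln\frac{Z}{1-Z}=\frac1Y,$$
so $Z_u\ge Z_{\mathrm b}$.

The clock speed $p/z$ is increasing in $y\le y_-$ and nonincreasing in $z$. At equal readings, the clock of $u$ is therefore no faster than the batch clock. It follows that $\nu_u(t)\le N$, and
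$$y_u(t)=Y_u(\nu_u(t))\le Y_{\mathrm b}(\nu_u(t))\le y_{\mathrm b}(t).\qquad∎$$

Call a control $v$ *rapid* if $v=0$ whenever $y_v<y_-$, and $v=u_{\max}$ whenever $y_v>y_+$. Every $\psi_{\bar y(z_1)}$ generates a rapid control. So does the feedback that tracks the curve $y=\bar y(z)$, when it is admissible. That feedback is proposed without a finite-horizon guarantee in [4, Section 5].

**Proposition 1.** *Suppose that Assumptions 1–3 hold and $\Gamma\le1$, which includes the case $z_0\ge1$. For every rapid control $v$ and every control $u$,*
$$p_v(t)\ge\kappa\,p_u(t)\qquad\text{for all }t\ge0 .$$
*In particular, $J_v(T)\ge\kappa V(T)$ for all $T$.*

*Proof.* By Lemma 1, it suffices to find $\zeta\in I$ with $p(y_u(t),\zeta)\le p(y_v(t),\zeta)$.

If $y_v(t)\in[y_-,y_+]$, choose $\zeta$ with $\bar y(\zeta)=y_v(t)$. If $y_v(t)>y_+$, then $v=u_{\max}$ on $[0,t]$, so $y_u(t)\ge y_v(t)$ by Lemma 2. If $y_v(t)<y_-$, then $v=0$ on $[0,t]$, so $y_u(t)\le y_v(t)$ by Lemma 2 or Lemma 4. In these last two cases any $\zeta$ works, by Assumption 3. ∎

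When $z_0<1$, no control guarantees a larger constant.

**Proposition 2.** *If $z_0<1$, then $\rho(\xi)\le z_0$.*

*Proof.* For small $\delta>0$, take a profile with $1-\delta\le f\le1$ on $[\delta^2,y_0+\delta]$ and with maximum $f(y_0+2\delta)=1/\delta$. Choose $u_{\max}$ so that washing reaches the level $\delta^2$ within time $\delta^2$. Put $T_1=\delta$ and $T_2=5\delta/z_0$.

While $\psi_{\delta^2}$ holds its target level, $\dot z\ge z_0(1-z)/(2\delta^2)$. The integral of $1-z$ over this period is thus at most $2\delta^2/z_0$, which gives
$$V(T_1)\ge(1-O(\delta))\,\delta .$$
The feedback $\psi_{y_0+2\delta}$ reaches its target by time $4\delta/z_0$ and then produces at rate at least $z_0/\delta$. Hence $V(T_2)\ge1$.

Now let $u$ be any control. If it does not reach the level $y_0+\delta$ by time $T_2$, then $J_u(T_2)/V(T_2)\le T_2=O(\delta)$.

Otherwise let $\tau\le T_2$ be its first arrival time at that level. Before $\tau$ we have $\dot y_u\le p_u\le1$. Hence $\tau\ge T_1$, and $y_u\ge y_0-T_2\ge y_0/2$ on $[0,\tau]$. On this interval $\dot z_u\le2/y_0$ and $p_u\le z_u$, so $J_u(T_1)/V(T_1)\le z_0+O(\delta)$.

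The error terms do not depend on $u$, and we let $\delta\to0$. ∎

### 3.2 Absence of Any Guarantee Above the Threshold

When $\Gamma>1$, we build a profile with a very productive level that is reached fastest by first washing out almost all the biomass. Doing so ruins the early production. Postponing it, even briefly, delays arrival at the productive level.

**Proposition 3.** *Let $\Gamma>1$ and $\varepsilon>0$. There are a Lipschitz growth function $\mu(s)$ satisfying Assumptions 1–3 and two horizons $T_1,T_2$ such that every control $u$ satisfies*
$$\min_{i=1,2}\frac{J_u(T_i)}{V(T_i)}\le\varepsilon .$$

*Proof.* By (3) and continuity, there are $\alpha\in(0,1)$, $c\in(y_0,s_{in})$ and $r_1>r_0$ with $H_\alpha(r_1,c/m_0)\ge0$. Choose the unit of concentration so that $c=1$, and put
$$T_*=\frac1{1-\alpha},\qquad C=\frac1{\ln(r_1/r_0)} .$$
Take $\delta>0$ so small that $\sqrt\delta<1-y_0$ and
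$$\sqrt\delta+\big(C\delta+\sqrt\delta\big)^{\alpha/(1-\alpha)}\le\varepsilon z_0y_0^\alpha. \tag{4}$$
The horizons are $T_1=\sqrt\delta$ and $T_2=T_*+\delta$.

By dominated convergence, there is $\ell\in(0,y_0)$ with
$$\int_\ell^1\frac{dy}{y^\alpha\max(z_0,1-\ell/y)}\le T_*+\frac\delta4. \tag{5}$$
Take $0<h<\min(z_0\delta/4,\ s_{in}-1)$ and $M>\max\big(1,\ 4T_2/(\varepsilon z_0\delta)\big)$. Define
$$f(y)=\min(\ell^{\alpha-1}y,\ y^\alpha)\ \text{ on }[0,1],\qquad f(1+h)=M,\qquad f(s_{in})=0,$$
and interpolate linearly on the two remaining intervals. Choose $u_{\max}$ so that washing reaches $\ell$ within time $\delta/4$.

*Lower bounds on the value.* Holding the level $y_0$ gives
$$V(T_1)\ge z_0y_0^\alpha T_1. \tag{6}$$
For the horizon $T_2$, wash down to $\ell$ and then apply $\psi_{1+h}$. On the ensuing batch arc $m\le\ell$, so $z\ge\max(z_0,1-\ell/y)$. By (5), the level 1 is reached by time $T_*+\delta/2$. The level $1+h$ is reached at most $h/z_0\le\delta/4$ later. Therefore
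$$V(T_2)\ge z_0M\delta/4\ge T_2/\varepsilon. \tag{7}$$

Now let $u$ be any control. Below the level 1 we have $\dot y_u\le p_u\le z_uy_u^\alpha\le1$. In particular, $y_u<1$ on $[0,T_1]$, an interval that contains $[0,\delta]$.

*Case 1: $r_u(\delta)\le r_1$.* Suppose that $u$ first reaches the level 1 at a time $\tau$. Then $r_u(\tau)=1/m_u(\tau)\ge1/m_0$. Lemma 3 on $[\delta,\tau]$ and the monotonicity of $H_\alpha$ give
$$\tau-\delta\ \ge\ T_*+m_u(\tau)^{1-\alpha}H_\alpha(r_1,1/m_0)\ \ge\ T_* .$$
Thus $y_u\le1$ on $[0,T_2]$. By (7), $J_u(T_2)\le T_2\le\varepsilon V(T_2)$.

*Case 2: $r_u(\delta)>r_1$.* On $[0,\delta]$ we have $\frac d{dt}\ln r_u=p_u/y_u\le y_u^{\alpha-1}$. Hence $y_u^{1-\alpha}\le C\delta$ at some time in $[0,\delta]$. Moreover, $\frac d{dt}y_u^{1-\alpha}\le1$ on $[0,T_1]$. It follows that
$$p_u\le y_u^\alpha\le\big(C\delta+\sqrt\delta\big)^{\alpha/(1-\alpha)}\qquad\text{on }[\delta,T_1].$$
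The production on $[0,\delta]$ is at most $\delta=\sqrt\delta\,T_1$. By (4) and (6), $J_u(T_1)\le\varepsilon V(T_1)$. ∎

**Remark 1.** Taking $\varepsilon<z_0$ shows that Proposition 8 of [4], on the optimality of $\psi_{\bar y(z_1)}$ for the auxiliary problem, is false as stated. Its Propositions 6 and 7, which concern the exact auxiliary optimum, are unaffected.

## 4 Biomass Excess and a Two-Stage Feedback

Throughout this section, $z_0>1$. For any control, put $\lambda_u=-\dot z_u/z_u\ge0$. By (1), $y_u\lambda_u=p_u-p_u/z_u$, so (2) gives
$$p_u\le p(y_u,1)+y_u\lambda_u,\qquad\int_0^\infty\lambda_u\,dt\le\ln z_0. \tag{8}$$
The excess biomass is thus a finite resource, and it yields more when it is spent at a high level. This suggests operating above $\bar y(z_0)$ for a while.

### 4.1 Construction and Performance

Put
$$R=\sqrt{z_0},\qquad A=\max_yp(y,z_0),\qquad B=\max_yp(y,1).$$
By (2), $A\le R^2B$. Let $\hat y>\bar y(z_0)$ be the level at which $p(\hat y,z_0)=A/R$, and fix $\eta\in(0,1)$.

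**Definition 2.** Along the trajectory of $\psi_{\hat y}$, with cumulated production $J$, set
$$t_1=\inf\{t:\ J(t)\ge\eta y(t)\},\qquad t_2=\inf\{t\ge t_1:\ y(t)>\bar y(1)\text{ and }p(y(t),z(t))<B\},$$
where $\inf\emptyset=\infty$. The *two-stage control* applies $\psi_{\hat y}$ before $t_2$ and $\psi_{\bar y(1)}$ afterwards.

Since $z$ is strictly decreasing, the switch can be triggered by a value of $z$ computed once from $\mu$ and $\xi$. The control is therefore a time-independent feedback.

**Proposition 4.** *Suppose that Assumptions 1–3 hold and $z_0\ge e^2$. The two-stage control $v$ satisfies, for all $T$,*
$$V(T)\le\Big(\frac R{1-\eta}+\frac R{\ln R}+\frac{e+\ln z_0}{\eta}\Big)J_v(T).$$
*For $\eta=z_0^{-1/4}$, the coefficient is $\sqrt{z_0}\,\big(1+O(1/\ln z_0)\big)$.*

*Proof.* We write $y,z,J$ for $y_v,z_v,J_v$, and compare $v$ with an arbitrary control $u$. We need three preliminary facts.

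First, Lemma 2 shows that, during the first stage,
$$y<\hat y\ \Rightarrow\ y_u\le y,\qquad y>\hat y\ \Rightarrow\ y_u\ge y. \tag{9}$$

Second, $J/y$ is nondecreasing. Indeed, $y=y_0+J$ on an initial batch arc, and $y$ is nonincreasing at all other times, because $y(t_2)\ge\bar y(1)$. Hence
$$y(t)\le J(t)/\eta\qquad\text{for }t\ge t_1. \tag{10}$$

Third, let $\hat z(c)=\min(z_0,1+|m_0|/c)$. This function is nonincreasing. Every trajectory satisfies $z_u\le\hat z(y_u)$, with equality for the batch control.

Fix $t\le t_2$ and put $Q=\max(y(t)-y_0,0)$. If $y(t)>y_0$, the level $y(t)$ was first reached in batch, with production $Q$ and with $z=\hat z(y(t))$. If $y(t)\le y_0$, the production was $Q=0$ and $z$ was $\hat z(y(t))=z_0$ at time 0. In both cases the level has been at least $y(t)$ since that moment, so that $-\dot z/z\le\dot J/y(t)$. Integrating, we obtain at time $t$
$$z\ \ge\ \hat z(y)\,e^{-(J-Q)/y}\ \ge\ z_0\,(1-J/y). \tag{11}$$
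The second inequality follows from $\hat z(y)\ge z_0(1-Q/y)$ and $e^{-a}\ge1-a$.

We now bound $p_u$ on three time intervals.

*For $t\le t_1$.* By (11) and (2), $p_v\ge(1-\eta)\,p(y,z_0)$. If $\bar y(z_0)\le y\le\hat y$, then $p_u\le A\le R\,p(y,z_0)$. Otherwise (9) places $y$ between $y_u$ and $\bar y(z_0)$, so $p_u\le p(y_u,z_0)\le p(y,z_0)$. In both cases
$$p_u\le\frac R{1-\eta}\,p_v. \tag{12}$$

*For $t_1\le t<t_2$.* Here $y\le\bar y(1)$ or $p_v\ge B$.

If $y_u\le y$, either alternative gives $p(y_u,1)\le p_v$, and (8) yields $p_u\le p_v+y\lambda_u$.

If $y_u>y$, then $y\ge\hat y$ by (9), so $p_u\le A/R$. We also have $p_v\ge A/R^2$. This is clear when $p_v\ge B$. Otherwise $\bar y(z_0)<y\le\bar y(1)$, and
$$p_v\ge p(y,1)\ge p(\bar y(z_0),1)\ge A/z_0 .$$
In all cases, therefore,
$$p_u\le R\,p_v+y\lambda_u. \tag{13}$$

*For $t\ge t_2$, when $t_2$ is finite.* Write $(y_2,z_2)$ for the state at $t_2$. At any time in the set defining $t_2$, the trajectory of $\psi_{\hat y}$ satisfies $y>\bar y(1)$ and $p(y,z)<B\le p(\bar y(1),z)$. By unimodality, $p(c,z)<B$ for all $c\ge y$. Passing to the limit gives $p(c,z_2)\le B$ for all $c>y_2$. Put
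$$k=\min\big(R,\ \hat z(y_2)/z_2\big)\ge1 .$$

If $y_u>y_2$, then $z_u\le\hat z(y_2)$, and (2) gives $p_u\le B\,\hat z(y_2)/z_2$. When $\hat z(y_2)/z_2>1$, the first stage was not a pure batch arc. Then $y_2\ge\hat y$, and we also have $p_u\le A/R\le RB$. Thus $p_u\le kB$ whenever $y_u>y_2$. Using (8) when $y_u\le y_2$, we get
$$p_u\le kB+y_2\lambda_u. \tag{14}$$

In the second stage, $B\le p_v-\dot y$. Indeed, during washing $p_v-\dot y=u_{\max}y\ge u_{\max}\bar y(1)>B$ by Assumption 2, and at the level $\bar y(1)$ we have $p_v\ge B$. So, for $T\ge t_2$,
$$kB(T-t_2)\le R\big(J(T)-J(t_2)\big)+ky_2. \tag{15}$$
By (10) and the first inequality in (11), $J(t_2)\ge y_2\max(\eta,\ln k)$. Considering $k\le e$ and $e\le k\le R$ separately gives
$$ky_2\le\Big(\frac e\eta+\frac R{\ln R}\Big)J(t_2). \tag{16}$$

Finally, integrate (12)–(14) over the corresponding parts of $[0,T]$. By (8) and (10), the terms containing $\lambda_u$ contribute at most $J(T)\ln z_0/\eta$. The other terms contribute at most $RJ(T)/(1-\eta)$, plus $ky_2$ if $T\ge t_2$, by (15). We apply (16) and take the supremum over $u$. ∎

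### 4.2 Optimality of the Square Root

**Proposition 5.** *If $z_0>1$, then $\rho(\xi)\le z_0^{-1/2}$. The worst-case fraction of each feedback $\psi_{\bar y(z_1)}$, over all horizons and all growth functions satisfying Assumptions 1–3, is exactly $1/z_0$.*

*Proof.* Fix $a\in(0,1)$. For small $\delta>0$, take a profile with maximum $f(\delta)=1$ and with $a-\delta\le f\le a$ on $[2\delta,y_0]$. Choose $u_{\max}$ so that washing reaches the level $\delta$ within time $\delta^3$. Put $T_1=\delta^2$ and $T_2=\delta^{1/2}$. All error terms below refer to $\delta\to0$ and are uniform in the control.

Under $\psi_\delta$ we have $|\dot z|\le z_0^2/\delta$, and under $\psi_{y_0}$ we have $|\dot z|\le z_0^2/y_0$. These two feedbacks give, respectively,
$$V(T_1)\ge(z_0-o(1))\,T_1,\qquad V(T_2)\ge(az_0-o(1))\,T_2 .$$

If a control $u$ keeps $y_u\ge2\delta$ on $[0,T_1]$, then $p_u\le az_0$ there. Its fraction at $T_1$ is at most $a+o(1)$.

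Otherwise $|m_u|\le2\delta z_0$ from time $T_1$ on. At such times, $y_u\ge\delta^{3/4}$ implies $p_u\le z_u\le1+2z_0\delta^{1/4}$, while $y_u<\delta^{3/4}$ implies $p_u\le1+\delta^{3/4}\lambda_u$ by (8). Hence
$$J_u(T_2)\le z_0T_1+(1+2z_0\delta^{1/4})\,T_2+\delta^{3/4}\ln z_0=(1+o(1))\,T_2 .$$
Its fraction at $T_2$ is at most $1/(az_0)+o(1)$.

The choice $a=z_0^{-1/2}$ proves the first statement. For the second, note that $\psi_{\bar y(z_1)}=\psi_\delta$ falls in the latter case. Letting $a\to1$ gives the upper bound $1/z_0$, and Proposition 1 gives the lower bound. ∎

## 5 Application to Classical Growth Functions

Both sides of the threshold occur in the simulations of [4], where $s_{in}=100$. The state $(x_0,s_0)=(20,20)$ has $\Gamma=\frac34\ln2\approx0.52$, and the state $(10,70)$ has $\Gamma=\frac23\ln8\approx1.39$. We now show that the original bound holds in both cases for the growth functions used there. Put $g(y)=\mu(s_{in}-y,y)=p(y,1)/y$.

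**Proposition 6.** *In addition to Assumptions 1–3, suppose that either*

*(i) $g$ is nonincreasing, or*

*(ii) $\mu$ depends only on $s$, and $g$ is nondecreasing up to some level $y^\circ$ and nonincreasing afterwards.*

*Then the conclusion of Proposition 1 holds for every value of $\Gamma$.*

*Proof.* By the proof of Proposition 1, it suffices to take $z_0<1$ and to show that $z_0p_u\le p_{\mathrm b}$ whenever $y_u>y_{\mathrm b}$.

Set $t_0=0$ in case (i), and also in case (ii) if $y_0\ge y^\circ$. Otherwise let $t_0$ be the time at which $y_{\mathrm b}=y^\circ$. In this last situation, $y_u\le x_u+m_0$ gives
$$\dot x_u\le g\big(\min(x_u+m_0,y^\circ)\big)\,x_u,$$
with equality for the batch control on $[0,t_0]$. Hence $x_u\le x_{\mathrm b}$, and so $y_u\le y_{\mathrm b}$, on $[0,t_0]$.

For $t\ge t_0$, let $\tilde y$ solve $\dot{\tilde y}=g(\tilde y)\tilde y$ with $\tilde y(t_0)=y_{\mathrm b}(t_0)$. Every trajectory satisfies $\dot y\le g(y)y$, so both $y_u$ and $y_{\mathrm b}$ are at most $\tilde y$. The function $g$ is nonincreasing above $y_{\mathrm b}(t_0)$, and $x_{\mathrm b}\le y_{\mathrm b}$. Assumption 1 thus gives
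$$\dot x_{\mathrm b}=p_{\mathrm b}\ge g(y_{\mathrm b})\,x_{\mathrm b}\ge g(\tilde y)\,x_{\mathrm b}.$$
So $x_{\mathrm b}/\tilde y$ is nondecreasing, and it is at least $z_0$. Whenever $y_u>y_{\mathrm b}$, we conclude that
$$z_0p_u\le z_0\,g(y_u)\,y_u\le z_0\,g(y_{\mathrm b})\,\tilde y\le g(y_{\mathrm b})\,x_{\mathrm b}\le p_{\mathrm b}.\qquad∎$$

The Monod, Haldane and Contois functions
$$\frac{\mu_{\max}s}{K_s+s},\qquad\frac{\bar\mu s}{K_s+s+s^2/K_i},\qquad\frac{\mu_{\max}s}{K_sx+s}$$
satisfy Assumptions 1 and 3; see [4, Lemma 5] and its proof. The first and third satisfy (i), and the second satisfies (i) or (ii). Under Assumption 2, the bound $\kappa$ therefore holds for all three.

## 6 Conclusions

With a deficit of biomass, the best guarantee over Assumptions 1–3 is $z_0$ up to the curve $\Gamma=1$ and zero beyond it. The failure requires growth functions outside Proposition 6. In our example, $\mu(s)$ rises, falls and rises again, with variations that become extreme as $\varepsilon\to0$. Unimodality of the production rate alone is thus not enough to certify a start-up strategy.

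With an excess of biomass, one extra switch improves the guarantee from $1/z_0$ to asymptotically $z_0^{-1/2}$, and no control guarantees more. We have not determined the exact value of $\rho$ at a fixed $z_0>1$.
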